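# On the Existence of Closed Formulas for Causal Effects under Cut-off Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Gaussian Structural Equation Model (SEM), a confounded causal effect can often be restored from proxies by a closed formula in the covariances. We ask when such a formula exists if the sample has passed several one-sided cut-offs, such as an audit rule and a dropout rule. The cut-offs are known, the selection scores have a nonsingular covariance matrix, and the intercepts are free. A closed formula is built from moments of the selected sample by arithmetic, roots of polynomials, exponentials and logarithms.

We prove that, for every positive definite concentration matrix, the Gaussian orthant integrals indexed by the connected sets of its graph satisfy no algebraic or elementary relation as functions of the mean. This determines all algebraic relations among the truncated moments. It also reduces the existence of a closed formula to a rank test on a rational map.

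When the scores are recorded, the first two moments give a closed formula exactly when the effect is algebraic in the regression on the scores. The first three give one exactly when it is algebraic in the unselected covariance matrix. In an audit model with two proxies, the effect is generically determined by the first two moments, yet has no closed formula in them.

**Keywords:** causal effect; effect restoration; selection bias; truncated normal distribution; algebraic independence.

## 1. Introduction

Adamo [1] studies the effect $\tau$ of an audit result $X$ on the change $Y$ in declared turnover. The true turnover $U$ is an unobserved confounder with proxies $Z$ and $W$. Without selection, the effect restoration method of Kuroki and Pearl [2] gives

$$\tau=\frac{\sigma_{XY}\sigma_{ZW}-\sigma_{XW}\sigma_{ZY}}{\sigma_{XX}\sigma_{ZW}-\sigma_{XW}\sigma_{ZX}}. \tag{1}$$

A taxpayer enters the sample only after passing two cut-offs, one on an audit score and one on a dropout score. Using the recoverability condition of [3], Adamo replaces each covariance in (1) by the partial covariance given the scores. He also requires one proxy to be left out of the audit rule.

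This solution does not exploit the shape of the rules. Yet a Gaussian law truncated at announced cut-offs is a very special distribution, and its moments satisfy many recurrences. One might hope to combine these recurrences into new restoration formulas, for instance when the rules use every proxy. We therefore ask: *which closed formulas does the cut-off shape of the rules make possible?*

To answer, one must know every relation among the integrals that appear in the truncated moments. We show that the only relations are the evident factorizations.

Section 2 reviews earlier work and sets up the model. Section 3 proves the independence theorems and derives the criterion for closed formulas. Section 4 applies it to an audit model and computes the exact bias of (1) under two cut-offs.

## 2. Materials and Methods

### 2.1 Previous works

Selection on a subvector of a Gaussian vector leaves the regression on that subvector unchanged [4]. Covariance methods for linear systems under selection were developed by Cai and Kuroki [5] and by Marchetti and Stanghellini [6]. Dai and colleagues [7] state a graphical criterion for ranks of selected covariance matrices, in which cut-offs and exact conditioning are treated alike. We do not use that criterion, because Proposition 2 shows that the two can differ.

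Tallis [8] expressed the first two truncated moments through orthant integrals. Manjunath and Wilhelm [9, Section 6] conjectured that truncation preserves the off-diagonal entries of the inverse covariance matrix. The work closest to our main theorem is that of Koyama and Takemura [10]. They derived a linear differential system for the orthant integrals and proved that its holonomic rank is $2^k$ in dimension $k$. To our knowledge, the nonlinear relations among these integrals have not been determined.

A Gaussian law truncated to a known set can be estimated by iterative optimization [11], and three moments suffice for truncation to one unknown half-space [12]. For a known orthant, integration by parts gives explicit estimating equations [13,14]. We use these equations for the positive statement about third moments in Theorem 4(c).

### 2.2 This contribution

The main results are the following.

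- The orthant integrals of connected sets are algebraically independent for every positive definite matrix, with no genericity assumption (Theorem 1). They satisfy no elementary relation either (Theorem 2).
- All algebraic relations among the truncated moments are described (Theorem 3). If the graph of the scores is connected, their means and covariances satisfy none.
- A necessary and sufficient condition is given for a closed restoration formula of any order, whether or not the scores are recorded (Theorem 4).

The proof of Theorem 1 starts by differentiating a minimal relation. This is the classical Ostrowski–Kolchin argument [15], also used for iterated integrals in [16]. The new ingredient is Lemma 2, which builds commutators from Gram–Schmidt bases. The proof of Theorem 2 follows the method of Ax [17] and Rosenlicht [18].

### 2.3 Mathematical and probabilistic tools

Let $\mathbf V\sim N(\mu,\Sigma(\theta))$. The mean $\mu$ is free, and $\theta$ ranges over a connected open set $\Theta$. The matrix $\Sigma(\theta)$ is positive definite. Both $\Sigma(\theta)$ and the target $\tau(\theta)$ are rational functions without poles in $\Theta$. This covers total effects in any recursive Gaussian SEM with free intercepts.

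The *scores* $\mathbf S=(S_1,\dots,S_k)$ and the *recorded variables* $\mathbf O$ are subvectors of $\mathbf V$. A score such as $Z_2-Z_1$ is included by letting it replace $Z_2$. A unit is selected if $S_i>c_i$ for all $i$, where $c$ is fixed. Reversed inequalities are handled by changing signs. A star denotes moments after selection. Put

$$\Gamma=\Sigma_{SS},\qquad K=\Gamma^{-1},\qquad L=\Sigma_{VS}K,\qquad C=\mathrm{Cov}^*(\mathbf S).$$

Since $\mathbf V-L\mathbf S$ is independent of $\mathbf S$, any selection that depends on $\mathbf V$ only through $\mathbf S$ gives [4]

$$\Sigma^*=\Sigma_{VV\cdot S}+LCL^{T}=\Sigma-\Sigma_{VS}(K-KCK)\Sigma_{SV}. \tag{2}$$

Under the cut-offs, $\mathbf T=\mathbf S-c$ has density proportional to $\exp(y^Tt-t^TKt/2)$ on the positive orthant, where $y=K(\mu_S-c)$. For $A\subseteq[k]=\{1,\dots,k\}$ define

$$g_A(y)=\int_{(0,\infty)^A}\exp\!\big(y_A^Tt-\tfrac12t^TK_{AA}t\big)\,dt,\qquad q_A(y)=\tfrac12y_A^TK_{AA}^{-1}y_A,$$

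with $g_\emptyset=1$. Here $K_{AA}^{-1}$ is the inverse of the submatrix $K_{AA}$. Write $\partial_j=\partial/\partial y_j$. Then $E^*[\mathbf T^\alpha]=\partial^\alpha g_{[k]}/g_{[k]}$.

Integrating the $t_i$-derivative of the integrand gives the recurrence of [10]:

$$\big((K\nabla)_i-y_i\big)g_A=g_{A\setminus i}\quad(i\in A). \tag{3}$$

Hence $\partial_jg_A=0$ for $j\notin A$, and

$$\partial_jg_A=(\partial_jq_A)\,g_A+\sum_{i\in A}(K_{AA}^{-1})_{ji}\,g_{A\setminus i}\quad(j\in A). \tag{4}$$

Let $G$ be the graph on $[k]$ with an edge $ij$ when $K_{ij}\ne0$. We call its connected components *blocks*. Let $\mathcal A$ be the family of nonempty sets that induce connected subgraphs, and write $g=(g_A)_{A\in\mathcal A}$. For any set $A$, the integral $g_A$ is the product of the integrals of the connected components of $A$.

**Definition 1 (elementary germ)**

A holomorphic germ at a point of $\mathbb C^n$ is *elementary* if it belongs to a finite sequence of holomorphic germs $f_1,f_2,\dots$ of the following kind. The sequence starts with the coordinates, and each later term $f_m$ satisfies one of these conditions:

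- $Q(f_1,\dots,f_m)=0$ for a complex polynomial $Q$ whose derivative in the last variable is nonzero at the point;
- $f_m=e^{f_i}$ or $e^{f_m}=f_i$ for some $i<m$.

This includes arithmetic, radicals and trigonometric functions at nonsingular points. Partial derivatives and compositions of elementary germs are elementary.

**Definition 2 (closed formula)**

Let $M_d(\theta,\mu)$ be the vector of selected moments of $\mathbf O$ of order at most $d$. The effect has a *closed formula of order $d$* if $\tau=F(M_d)$ near some parameter point, for some elementary germ $F$.

The known cut-offs may enter $F$ as constants. The definition is local, so a negative result excludes formulas even on small open sets of parameters.

## 3. Results

### 3.1 Independence of the orthant integrals

In Sections 3.1 and 3.2, $K$ is any fixed positive definite matrix and $y$ varies. Let $\mathcal E$ be the field of quotients of finite sums $\sum_j r_j(y)e^{h_j(y)}$, where the $r_j$ are real polynomials and the $h_j$ are real quadratic forms. It is closed under differentiation. As usual, $\phi$ and $\Phi$ denote the standard normal density and distribution function.

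**Theorem 1 (algebraic independence)**

The functions $g_A$, $A\in\mathcal A$, are algebraically independent over $\mathcal E$.

We first normalize the integrals. Let $P_A(y)$ be the probability that $\xi\sim N(K_{AA}^{-1}y_A,K_{AA}^{-1})$ has positive coordinates, with $P_\emptyset=1$. Then $g_A$ is a positive constant times $e^{q_A}P_A$, and $P_A$ also factors over components.

The derivative of $P_A$ with respect to the mean of $\xi_i$ is the density of $\xi_i$ at $0$ times $\Pr[\xi_{A\setminus i}>0\mid\xi_i=0]$. This conditional probability equals $P_{A\setminus i}$. Therefore

$$\partial_jP_A=\sum_{i\in A}P_{A\setminus i}\;\partial_j\Phi(\ell_{i,A}),\qquad \ell_{i,A}(y)=\frac{(K_{AA}^{-1}y_A)_i}{\sqrt{(K_{AA}^{-1})_{ii}}}. \tag{5}$$

Give the linear forms in $y$ the inner product $\langle y_i,y_j\rangle=K_{ij}$, and let $\mathcal H_A=\mathrm{span}\{y_j:j\in A\}$. Three facts follow from the definition of $\ell_{i,A}$:

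- it is a unit vector of $\mathcal H_A$ orthogonal to $\mathcal H_{A\setminus i}$;
- for fixed $A$, the forms $\ell_{i,A}$ are linearly independent;
- it is unchanged if $A$ is replaced by its component containing $i$.

Let $\Pi$ contain one representative of each pair $\pm\ell_{i,A}$ that occurs.

**Lemma 1**

If $\sum_{\ell\in\Pi}\kappa_\ell\Phi(\ell)\in\mathcal E$ with real constants $\kappa_\ell$, then all $\kappa_\ell$ vanish.

**Proof**

Call the sum $f$, and suppose some $\kappa_\ell\neq0$. Choose $u\in\mathbb R^k$ at which the denominator of $f$ is nonzero and the numbers $|\ell(u)|$ are positive and distinct. Rescale $u$ so that the least $|\ell(u)|$ with $\kappa_\ell\ne0$ is $1$. As $s\to+\infty$, the function $f(su)$ has a limit $f_\infty$, and

$$\frac{1-\Phi(s)}{\phi(s)}=\frac{f(su)-f_\infty}{\kappa\,\phi(s)}+O(e^{-\varepsilon s^2})$$

for some $\kappa\ne0$ and $\varepsilon>0$.

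The fraction on the right is a quotient of finite sums of terms $r(s)e^{bs^2}$ with $r$ a polynomial. Keeping the dominant terms, it equals $\rho(s)e^{bs^2}(1+O(e^{-\varepsilon's^2}))$ with $\rho$ rational and $\varepsilon'>0$. The left side is asymptotic to $1/s$, so $b=0$.

Thus $\rho$ has the same asymptotic series as the left side, namely $\sum_{n\ge0}(-1)^n(2n-1)!!\,s^{-2n-1}$. This series diverges for every $s$, whereas the expansion of a rational function at infinity converges for large $s$. ♦

Now introduce indeterminates $p_A$, $A\in\mathcal A$, and give $p_A$ weight $|A|$. For any other set $A$, let $p_A$ be the product over its components, with $p_\emptyset=1$. For each unit form $\ell$, define a derivation of $\mathbb R[p]$ on the generators by

$$\delta_\ell\,p_A=\begin{cases}\pm p_{A\setminus i}&\text{if }\ell=\pm\ell_{i,A}\text{ for some }i\in A,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

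At most one $i$ qualifies. By the Leibniz rule and the third fact above, (6) holds for all sets $A$. Each $\delta_\ell$ lowers the weight by one.

**Lemma 2**

If $Q\in\mathbb R[p]$ satisfies $\delta_\ell Q=0$ for all $\ell\in\Pi$, then $Q$ is constant.

**Proof**

Otherwise, choose $A\in\mathcal A$ of largest size $n$ such that $p_A$ occurs in $Q$. Since $A$ is connected, it has an ordering $a_1,\dots,a_n$ in which each $a_r$ with $r>1$ is adjacent to an earlier vertex. Put $A_r=\{a_1,\dots,a_r\}$ and $e_r=\ell_{a_r,A_r}$. The forms $e_1,\dots,e_n$ are an orthonormal basis of $\mathcal H_A$.

For $r>1$, the form $e_r$ is not proportional to any coordinate $y_j$. Indeed, $e_r$ lies in $\mathcal H_{A_r}$ and is orthogonal to $\mathcal H_{A_{r-1}}$, so $j$ would have to be $a_r$. The orthogonality would then say that $a_r$ has no earlier neighbour.

Consider the derivation

$$D=[\cdots[[\delta_{e_1},\delta_{e_2}],\delta_{e_3}],\dots,\delta_{e_n}].$$

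It is a signed sum of compositions of $\delta_{e_1},\dots,\delta_{e_n}$ in various orders. The only composition with $\delta_{e_1}$ leftmost is $\delta_{e_1}\delta_{e_2}\cdots\delta_{e_n}$, and its sign is $+$.

If $|B|<n$, then $Dp_B=0$ by weight. Let $|B|=n$, and suppose that one of the compositions does not annihilate $p_B$. By (6), every $e_r$ lies in $\mathcal H_B$, so $B=A$. The derivation applied last acts on some $p_{\{j\}}$, so its form is proportional to $y_j$ and must be $e_1$. Finally, $\delta_{e_1}\cdots\delta_{e_n}p_A=1$.

Thus $Dp_A=1$, and $D$ annihilates every other variable of $Q$. Hence $DQ=\partial Q/\partial p_A\ne0$. But $\delta_{-\ell}=-\delta_\ell$, so every $\delta_{e_r}$ annihilates $Q$, and $DQ=0$. ♦

**Proof of Theorem 1**

It suffices to treat the functions $P=(P_A)_{A\in\mathcal A}$. Suppose that $Q(P)=0$ for a nonzero $Q\in\mathcal E[p]$. Choose $Q$ with least top weight $w$ and, subject to this, with the fewest monomials of weight $w$. Then $w\ge1$. Scale $Q$ so that one of these monomials has coefficient $1$, and write $Q=Q_w+Q_{w-1}+\cdots$ by weight.

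By (5), the polynomial

$$\partial_jQ+\sum_{\ell\in\Pi}\partial_j\Phi(\ell)\;\delta_\ell Q$$

also vanishes at $P$. Here $\partial_j$ acts on the coefficients of $Q$, and $\delta_\ell$ is extended $\mathcal E$-linearly. This polynomial lies in $\mathcal E[p]$ and has fewer monomials of weight $w$, so it is zero.

Its part of weight $w$ shows that $Q_w$ has constant coefficients. Its part of weight $w-1$ then shows that

$$Q_{w-1}+\sum_{\ell\in\Pi}\Phi(\ell)\,\delta_\ell Q_w$$

has constant coefficients. Applying Lemma 1 to each coefficient gives $\delta_\ell Q_w=0$ for all $\ell$. By Lemma 2, $Q_w$ is constant, which contradicts $w\ge1$. ♦

**Theorem 2 (no elementary relation)**

Let $F(y,\zeta)$ be an elementary germ at $(y_0,g(y_0))$, where $y_0\in\mathbb R^k$ and $\zeta=(\zeta_A)_{A\in\mathcal A}$. If $F(y,g(y))=0$ for all $y$ near $y_0$, then $F=0$.

We use two standard facts on Kähler differentials [17,18]. Let $\mathcal K\subseteq\mathcal L$ be fields of characteristic zero.

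- (R1) A derivation $\partial$ of $\mathcal L$ that preserves $\mathcal K$ acts on $\Omega_{\mathcal L/\mathcal K}$ by $\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$.
- (R2) Let $b_1,\dots,b_n\in\mathcal K$ be linearly independent over $\mathbb Q$, and let $u\in\mathcal L$ and $v_1,\dots,v_n\in\mathcal L^\times$. If $du=\sum_i b_i\,dv_i/v_i$ in $\Omega_{\mathcal L/\mathcal K}$, then $u$ and all the $v_i$ are algebraic over $\mathcal K$.

**Proof**

Write $\hat f(y)=f(y,g(y))$. Let $\mathcal L$ be the field of meromorphic germs generated over $\mathbb C$ by the $\hat f_m$, where $f_1,f_2,\dots$ is a sequence defining $F$. By (4) and induction along the sequence, $\mathcal L$ is closed under each $\partial_j$. We work in $\Omega=\Omega_{\mathcal L/\mathbb C(y)}$.

Theorem 1 remains true with complex coefficients, as one sees by taking real and imaginary parts. Hence the $dg_A$, $A\in\mathcal A$, are linearly independent over $\mathcal L$. Let $\mathcal G$ be their span. By (4),

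$$\partial_j(dg_A)=(\partial_jq_A)\,dg_A+\text{a combination of the }dg_B\text{ with }|B|<|A|. \tag{7}$$

Each exponential or logarithmic step of the sequence gives a pair $v=e^u$ in $\mathcal L$ and a form $\omega=du-dv/v$. It satisfies $\partial_j\omega=d(\partial_ju-\partial_jv/v)=0$. Let $\mathcal W$ be the span of these forms.

We claim that $\mathcal G\cap\mathcal W=0$. Suppose not, and select a basis $(\omega_s)$ of $\mathcal W$ among these forms. Take a nonzero $\eta=\sum_s\kappa_s\omega_s$ in $\mathcal G\cap\mathcal W$ with as few terms as possible and with one coefficient equal to $1$. Each $\partial_j\eta$ lies in $\mathcal G\cap\mathcal W$ and has fewer terms. So $\partial_j\eta=0$, and the $\kappa_s$ are complex constants.

Choose a $\mathbb Z$-basis $b_1,\dots,b_n$ of the additive group generated by the $\kappa_s$. Collecting terms gives

$$\eta=du-\sum_ib_i\,dv_i/v_i$$

for some $u\in\mathcal L$ and $v_i\in\mathcal L^\times$. The image of $\eta$ in $\Omega/\mathcal G=\Omega_{\mathcal L/\mathbb C(y,g)}$ is zero. By (R2), $u$ and the $v_i$ are algebraic over $\mathbb C(y,g)$. Differentiating their minimal polynomials gives $\eta=\sum_Aa_A\,dg_A$ with every $a_A$ algebraic over $\mathbb C(y,g)$.

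Take $A$ of largest size with $a_A\ne0$. By (7), the coefficient of $dg_A$ in $\partial_j\eta=0$ is $\partial_ja_A+a_A\partial_jq_A$. Thus $a_A$ is a nonzero constant times $e^{-q_A}$, and $e^{q_A}$ is algebraic over $\mathbb C(y,g)$. This is impossible: $e^{q_A}$ is transcendental over $\mathbb C(y)$, and $g$ is algebraically independent over $\mathbb C(y,e^{q_A})$ by Theorem 1. The claim follows.

The chain rule, applied along the defining sequence, gives

$$d\hat f_m\equiv\sum_{A\in\mathcal A}\widehat{\partial f_m/\partial\zeta_A}\;dg_A\pmod{\mathcal W}.$$

Since $\hat F=0$, the claim shows that every $\partial F/\partial\zeta_A$ vanishes on the graph of $g$. These derivatives are again elementary. Repeating the argument, all $\zeta$-derivatives of $F$ vanish on the graph, so $F=0$. ♦

### 3.2 Relations among the truncated moments

For nonempty $I\subseteq[k]$ put $r_I=g_{[k]\setminus I}/g_{[k]}$. This is the selected marginal density of $\mathbf T_I$ at the origin. Let $\mathcal M_d$ be the field of functions of $y$ generated over $\mathbb R$ by the selected moments of $\mathbf T$ of order at most $d$.

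**Theorem 3 (moment relations)**

(a) For $d\ge2$, we have $\mathcal M_d=\mathbb R(y,\ r_I:|I|\le d)$. The relations among these $r_I$ over $\mathbb R(y)$ are generated by the binomials $\prod r_I^{n_I}-\prod r_I^{n'_I}$ such that

$$\sum_{I:\,I\cap A\ne\emptyset}(n_I-n'_I)=0\quad\text{for all }A\in\mathcal A.$$

The transcendence degree of $\mathcal M_d$ is $k$ plus the rank of the matrix $(\mathbf 1[I\subseteq A])$, where $1\le|I|\le d$ and $A\in\mathcal A$.

(b) The means $E^*[T_i]$ and the covariances $C_{ij}$, with $i\le j$ in the same block, are algebraically independent over $\mathbb R$. Covariances between different blocks vanish.

**Proof**

(a) By (4), each moment of order at most $d$ is a polynomial in $y$ and the $r_I$ with $|I|\le d$. For the converse, integration by parts gives, for any polynomial $h$,

$$E^*\big[T_i\,h(\mathbf T)\,(K\mathbf T-y)_i\big]=E^*\Big[\frac{\partial(T_ih)}{\partial T_i}\Big]. \tag{8}$$

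Taking $h=1$ gives $y_i=(E^*[T_i(K\mathbf T)_i]-1)/E^*[T_i]\in\mathcal M_2$. Applying (3) once for each $i\in I$ expresses $r_I$ through $y$ and moments of order at most $|I|$. This proves the equality of fields.

Each $r_I$ is a Laurent monomial in the $g_A$, $A\in\mathcal A$, which are independent by Theorem 1. The relations among such monomials are generated by the binomials given by the integer relations among their exponent vectors. Their transcendence degree is the rank of those vectors.

Apply to the exponent vectors the linear map that sends the unit vector of $B\in\mathcal A$ to $(\mathbf 1[A\subseteq B])_{A\in\mathcal A}$. This map is unitriangular, hence invertible. A connected set $A$ lies in exactly one block. It lies in a component of $[k]\setminus I$ exactly when $A\cap I=\emptyset$. So the exponent vector of $r_I$ is sent to the vector with entries

$$\mathbf 1[A\cap I=\emptyset]-1=\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|}\,\mathbf 1[J\subseteq A].$$

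The left side gives the stated binomials. The right side gives the stated rank, by triangularity.

(b) The selected density factors over blocks, which gives the last assertion. For $I=\{i,j\}$ within a block, allowing $i=j$, let $A_I$ be the vertex set of a shortest path from $i$ to $j$. Any other set $\{i',j'\}\subseteq A_I$ has smaller graph distance between its elements. The rows $I$ and columns $A_I$ therefore form a unitriangular submatrix. By (a), the transcendence degree of $\mathcal M_2$ is at least the number of listed means and covariances. Since they generate $\mathcal M_2$, they are independent. ♦

For example, let $G$ be the path $1-2-3$. Then $S_1$ and $S_3$ remain independent given $S_2$ after selection. This imposes no algebraic constraint on the first two moments. The first relation is $r_{12}r_{23}=r_2r_{123}$, which appears at order three.

### 3.3 Closed formulas for causal effects

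We now let $\theta$ vary. The graph $G$ has an edge $ij$ when $K_{ij}(\theta)$ is not identically zero. It is the graph of $K(\theta)$ for $\theta$ in a dense open set $\Theta_0$.

By (4) and the independence of $\mathbf V-L\mathbf S$ from $\mathbf S$, we have

$$M_d(\theta,\mu)=\Psi_d(\theta,\mu,g)$$

for a rational map $\Psi_d(\theta,\mu,\zeta)$. This map is computed by running (4) with a free variable $\zeta_A$ in place of each $g_A$, $A\in\mathcal A$. No integral needs to be evaluated.

**Theorem 4 (existence of closed formulas)**

(a) The following are equivalent:

1. $\tau$ has a closed formula of order $d$;
2. at a generic point $(\theta,\mu,\zeta)$, the gradient of $\tau$ lies in the row space of the Jacobian of $\Psi_d$;
3. $\tau$ is algebraic over the field $\mathbb R(M_d)$.

(b) Suppose that a polynomial identity in $\theta$, $E^*[\mathbf V]$ and $\Sigma^*$ holds under the cut-offs for all $(\theta,\mu)$. Then it holds under every selection that depends on $\mathbf V$ only through $\mathbf S$ and leaves different blocks uncorrelated. If $G$ is connected, the last restriction is empty.

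(c) Suppose that the scores are recorded, and put $\mathbf O'=\mathbf O\setminus\mathbf S$.

- A closed formula of order two exists if and only if $\tau$ is algebraic over the field generated by the entries of $\Sigma_{O'S}K$ and $\Sigma_{O'O'\cdot S}$.
- A closed formula of order $d\ge3$ exists if and only if $\tau$ is algebraic over $\mathbb R(\Sigma_{OO})$.

**Proof**

The functions $\theta,\mu,g$ are algebraically independent. To see this, fix $\theta\in\Theta_0$ and $\mu_{V\setminus S}$ in a polynomial relation. Substitute $\mu_S=c+\Gamma y$ and apply Theorem 1. The specialized polynomial is zero for every such choice, so the relation is trivial.

(a) The independence just shown and the Jacobian criterion for algebraic dependence give the equivalence of 2 and 3. Under 3, $\tau$ is a simple root of its minimal polynomial at a generic parameter point. The implicit function theorem then gives 1.

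Assume 1, and move the base point slightly so that $\theta\in\Theta_0$. For each nearby $\theta$ and $\mu_{V\setminus S}$, the germ

$$(y,\zeta)\mapsto F(\Psi_d(\theta,\mu,\zeta))-\tau(\theta)$$

is elementary and vanishes on the graph of $g$. By Theorem 2 it is zero. So $\tau=F\circ\Psi_d$ on an open set of $(\theta,\mu,\zeta)$, and the chain rule gives 2.

(b) Put $\nu=E^*[\mathbf V]$. We show that $\theta$, $\nu$ and the within-block entries $C_{ij}$, $i\le j$, are algebraically independent. For fixed $\theta$ and $y$, the vector $\nu_{V\setminus S}$ takes all values as $\mu_{V\setminus S}$ varies. Any relation therefore splits into relations among $\theta$, $\nu_S=c+E^*[\mathbf T]$ and $C$. These are trivial by Theorem 3(b), applied at each $\theta\in\Theta_0$.

After substitution of (2), the given identity therefore holds for all $\theta$, all $\nu$ and all symmetric block-diagonal $C$. Every selection described in the statement produces moments of this form.

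(c) We use the following observation. Let $\mathcal K\subseteq\mathbb R(\theta)$ be a subfield, and let $z$ be a family that is algebraically independent over $\mathbb R(\theta)$. If $\tau$ is algebraic over $\mathcal K(z)$, then it is algebraic over $\mathcal K$. Indeed, clear denominators in an equation for $\tau$ and compare coefficients of the monomials in $z$.

Let $\mathcal K$ be the field in the first assertion. By (2), $\mathbb R(M_2)=\mathcal K(\nu_O,C)$. The observation, the independence proved in (b), and part (a) give the first assertion.

For the second, take $h=1,T_1,\dots,T_k$ in (8), as in [14]. For each $i$ this gives a linear system for $(-y_i,K_{i1},\dots,K_{ik})$. Its matrix is $(E^*[T_ihh'])_{h,h'}$, which is positive definite and involves moments of order at most three. Hence $K$, and by (2) also $\Sigma_{OO}$, is rational in $M_3$. For $d\ge3$ we obtain

$$\mathbb R(\Sigma_{OO})\subseteq\mathbb R(M_d)\subseteq\mathbb R(\Sigma_{OO})(\mu_O,g).$$

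The observation and part (a) complete the proof. ♦

Part (c) shows that the strategy of [1] is complete at order two when the scores are recorded. Whenever a closed formula in the means and covariances exists, one can be written using only the regression on the scores. Knowledge of the cut-off shape first yields additional closed formulas at order three.

## 4. Discussion

Consider the following audit model, with free intercepts and independent Gaussian disturbances of variances $\omega_U,\omega_Z,\omega_W,\omega_X,\omega_Y$:

$$\begin{aligned}U&=\Xi_U,& Z&=\lambda_1U+\Xi_Z,& W&=\lambda_2U+\Xi_W,\\ X&=\alpha U+\beta Z+\Xi_X,& Y&=\tau X+\gamma U+\Xi_Y.\end{aligned} \tag{9}$$

Only $U$ is unrecorded, and (1) holds in the population. Let the audit rule be a cut-off on $Z$ and the dropout rule a cut-off on $W$, so that the selection uses both proxies.

**Proposition 1**

In model (9) with scores $(Z,W)$ and known cut-offs:

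(a) the first two selected moments determine $\tau$ whenever the population denominator in (1) is nonzero;

(b) $\tau$ has no closed formula of order two;

(c) $\tau$ is a rational function of the first three selected moments.

**Proof**

(a) The function $\log g_{[k]}$ is strictly convex in $(y,K)$, so its gradient is injective. That gradient is given by the first two moments of $\mathbf T$. They therefore determine $K$. Equation (2) then determines $\Sigma_{OO}$, and (1) gives $\tau$.

(b) Let $a,b$ be the coefficients of the regression of $U$ on $(Z,W)$, and let $s$ be its residual variance:

$$\frac1s=\frac1{\omega_U}+\frac{\lambda_1^2}{\omega_Z}+\frac{\lambda_2^2}{\omega_W},\qquad a=\frac{s\lambda_1}{\omega_Z},\qquad b=\frac{s\lambda_2}{\omega_W}.$$

The regression of $(X,Y)$ on the scores consists of seven quantities:

$$\begin{aligned}\beta_{XZ\cdot W}&=\alpha a+\beta,&\beta_{XW\cdot Z}&=\alpha b,\\ \beta_{YZ\cdot W}&=\tau\beta_{XZ\cdot W}+\gamma a,&\beta_{YW\cdot Z}&=\tau\beta_{XW\cdot Z}+\gamma b,\\ \sigma_{XX\cdot S}&=\alpha^2s+\omega_X,&\sigma_{XY\cdot S}&=\tau\sigma_{XX\cdot S}+\alpha\gamma s,\end{aligned}$$

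$$\sigma_{YY\cdot S}=\tau^2\sigma_{XX\cdot S}+2\tau\alpha\gamma s+\gamma^2s+\omega_Y.$$

From these seven quantities and $\tau,b,\omega_Z,\omega_W$, we solve rationally for $\alpha,\gamma,a,s,\beta,\omega_X,\omega_Y,\lambda_1,\lambda_2,\omega_U$, in that order. Thus eleven functions generate the field of the eleven free parameters, so they are algebraically independent. In particular, $\tau$ is transcendental over the field of the seven. Apply Theorem 4(c).

(c) The proof of Theorem 4(c) gives $\Sigma_{OO}$ as a rational function of $M_3$. Substitute it into (1). ♦

We finally compute the error made by inserting the selected covariances directly into (1). Call the resulting value $\tau^*$ and its denominator $D^*$. In the next result the scores need not be recorded.

**Proposition 2**

Let $k=2$ and $\Gamma_{12}\ne0$.

(a) For all means and all finite cut-offs, $(C^{-1})_{12}<K_{12}$.

(b) Put $R=Y-\tau X$. Suppose that $(X,Z,S_1)$ and $(R,W,S_2)$ are independent given a scalar component $U$ of $\mathbf V$, and that $\sigma_{ZW}D^*\ne0$. Define

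$$X^\circ=X-\frac{\sigma_{XW}}{\sigma_{ZW}}Z,\qquad R^\circ=R-\frac{\sigma_{RZ}}{\sigma_{ZW}}W.$$

Then

$$\tau^*-\tau=\big(K_{12}-(C^{-1})_{12}\big)\,\frac{\det C}{\det\Gamma}\cdot\frac{\sigma_{ZW}\,\sigma_{X^\circ S_1}\,\sigma_{R^\circ S_2}}{D^*}. \tag{10}$$

**Proof**

(a) Let $u$ be the second coordinate of $C^{-1}(\mathbf T-E^*[\mathbf T])$. Then $E^*[u]=E^*[T_1u]=0$ and $E^*[T_2u]=1$. Put $h(t)=E^*[u\mid T_1=t]$ for $t\ge0$. Integration by parts in the first coordinate gives

$$(C^{-1})_{12}-K_{12}=-r_{\{1\}}\,h(0).$$

We have $E^*[T_2\mid T_1=t]=K_{22}^{-1/2}\psi\big((y_2-K_{12}t)/\sqrt{K_{22}}\big)$, where $\psi(x)=x+\phi(x)/\Phi(x)$. The function $\psi$ is strictly convex [19]. Since $K_{12}\ne0$ and $(C^{-1})_{22}>0$, the function $h$ is strictly convex too.

Suppose that $h(0)\le0$. Since $E^*[h(T_1)]=0$, the set where $h\le0$ is a bounded interval $[0,t_0]$. Then $E^*[(T_1-t_0)h(T_1)]>0$. This contradicts $E^*[(T_1-t_0)u]=0$, so $h(0)>0$.

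(b) The covariance matrix between the two groups of variables has rank one. Hence $X^\circ$ is uncorrelated with the second group, $R^\circ$ is uncorrelated with the first, and $\sigma_{ZS_2}\sigma_{S_1W}=\sigma_{ZW}\Gamma_{12}$. Put $H=K-KCK$. Expanding by (2) gives

$$D^*(\tau^*-\tau)=\sigma^*_{X^\circ R^\circ}\sigma^*_{ZW}-\sigma^*_{X^\circ W}\sigma^*_{ZR^\circ}=-\sigma_{ZW}\,\sigma_{X^\circ S_1}\,\sigma_{R^\circ S_2}\,(H_{12}+\Gamma_{12}\det H). \tag{11}$$

Now $I-H\Gamma=KC$ and $C^{-1}-K=(I-H\Gamma)^{-1}H$. The adjugate is linear on $2\times2$ matrices, so

$$\det(KC)\,(C^{-1}-K)=H-(\det H)\,\mathrm{adj}\,\Gamma.$$

The $(1,2)$ entry of the right side is $H_{12}+\Gamma_{12}\det H$. This proves (10). ♦

Part (a) shows that the conjecture in [9] fails for every correlated Gaussian pair with two one-sided cut-offs.

The last factor in (11) vanishes under either cut-off alone, since $H$ then has a single nonzero entry, on the diagonal. It also vanishes under exact conditioning on both scores, where $H=K$. It never vanishes under the two cut-offs together. So two rules that are each harmless for (1) always bias it jointly when $\sigma_{X^\circ S_1}\sigma_{R^\circ S_2}\neq0$.

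For a numerical example, take standard normal disturbances in (9), with $\lambda_1=\lambda_2=\alpha=\gamma=1$ and $\beta=0$. Select on $Z>0$ and $W>0$. The bivariate moment formulas [20] give

$$C_{11}=C_{22}=2+\frac{12\sqrt3-81}{16\pi}\approx0.8021,\qquad C_{12}=1+\frac{24\sqrt3-81}{16\pi}\approx0.2155.$$

Then $(C^{-1})_{12}\approx-0.361$, whereas $K_{12}=-1/3$. With $D^*\approx0.221$, equation (10) gives $\tau^*-\tau\approx0.025$. By Proposition 1, no elementary correction based on the selected means and covariances removes this bias on a neighbourhood of these parameters. The third-moment formula removes it exactly.

### 4.1 Concluding remarks

For Gaussian scores with a nonsingular covariance matrix and one-sided cut-offs, the orthant integrals of connected sets behave as free variables in every algebraic or elementary identity. The existence of a closed restoration formula can therefore be decided by linear algebra.

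A positive answer to the test of Theorem 4(a) determines the effect only generically and up to finitely many values. A negative answer does not exclude identification by numerical methods, as Proposition 1(a) shows. The negative results also do not cover formulas that use $\Phi$ itself, the selected fraction of the population, or population-level data.
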